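# Cluster Ranking in Polynomial Time with Guaranteed Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

Cluster ranking asks for the overlapping clusters of a network, ordered by strength. Strength is measured by *cohesion*, a form of vertex expansion, and in weighted networks by *integrated cohesion*. We give randomized algorithms for approximate cluster ranking that run in expected polynomial time and assume nothing about the network.

Given an unweighted $n$-node network, the first algorithm outputs a single list of polynomially many clusters. Every set $C$ with at least two nodes and cohesion $\varphi>0$ shares at least $\varphi|C|/4$ nodes with a listed cluster $D$, such that both $D$ and $C\cup D$ have cohesion $\Omega(\varphi/\log^5 n)$. The constant $1/4$ cannot be raised to $1$.

In weighted networks we approximate, within a factor of $O(\log^6 n)$, the strongest cluster of any prescribed size $s\ge2$, and the strongest cluster containing at least $s$ nodes of a query set. This gives a direct top-$k$ algorithm, in which maximality is replaced by the requirement that each cluster contribute $s$ new nodes. Finding the exact top $k$ maximal clusters is shown to be NP-hard when $k$ is part of the input.

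The algorithms rest on a new structure theorem. After a random deletion that removes each node with small probability, every network has a tree decomposition all of whose bags are linked, in the original network, by short paths of low congestion.

## 1 Introduction

**Cluster ranking.** Bar-Yossef, Guy, Lempel, Maarek, and Soroka [4] proposed ranking the overlapping clusters of a network by their resistance to vertex separators. Their algorithm, C-Rank, finds all maximal clusters of an unweighted network. This guarantee needs exact sparsest separators, which are NP-hard to compute, and the output may be exponentially long. They asked whether the top $k$ clusters can be found directly. They expected the exact problem to be NP-hard, and suggested that finding $k$ good clusters might be feasible.

The cohesion of a *given* set can be approximated [10, 16]. The difficulty lies in the search. A cohesive set may be tiny compared with the network, and most of its edges may lead outside it. Recursive partitioning offers such a set no protection, since the set may lie inside the separators. The framework is reviewed in Section 3.

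**A decomposition theorem.** A *router* is a set of nodes that can exchange flow along short paths with low vertex congestion. For every network and every $\varepsilon\in(0,1]$, we sample a set $Z$ that contains each node with probability at most $\varepsilon$, together with a tree decomposition of the network without $Z$. Every bag is a router of the original network, with path length $O(\varepsilon^{-1}\log^3 n)$ and congestion $O(\log^2 n)$.

A cohesive set survives the deletion, so it has many nodes in a single bag. Because the paths are short, that bag can be completed to a cohesive cluster. The decomposition is constructed in Section 4.

**Recall in polynomial time.** We obtain one list that represents all the cohesive sets of a network at once. For every set $C$ with $|C|\ge2$ and cohesion $\varphi>0$, some listed cluster $D$ satisfies

$$|D|\ge |C|,\qquad |C\cap D|\ge \varphi|C|/4,\qquad \operatorname{coh}(D),\ \operatorname{coh}(C\cup D)\ \ge\ \Omega(\varphi/\log^5 n).$$

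The last condition says that $D$ can absorb all of $C$ and remain cohesive. In an unweighted network, $O(n\log n)$ clusters suffice to capture a constant fraction of every set of constant cohesion. In weighted networks the guarantee holds at every weight threshold. Details appear in Section 5.

**Finding the top clusters directly.** For every $s\ge2$, we approximate the strongest cluster with exactly $s$ nodes, and the strongest cluster with at least $s$ nodes from a given set. The ratio is $O(\log^5 n)$ for cohesion and $O(\log^6 n)$ for integrated cohesion. Neither constraint is relaxed. Repeating the second search gives $k$ clusters, each approximately strongest among those that add $s$ new nodes. Vertex separators are essential here: with edge sparsity as the strength measure, the first problem has no polylogarithmic approximation under the Exponential Time Hypothesis. These results are proved in Section 6.

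**Limits.** We confirm that the exact top-$k$ problem is NP-hard. We also show that no polynomial list of reasonably cohesive clusters can guarantee overlap $\varphi|C|$, let alone contain every cohesive set. Both proofs are in Section 7.

## 2 Related work

Arora *et al.* [1] and Balcan *et al.* [3] recover overlapping communities that satisfy density, gap, or affinity conditions distinguishing members from outsiders. We impose no condition on the edges leaving a cluster. Sozio and Gionis [23] study community search around query nodes, with minimum degree as the objective.

The closest work on searching for expanders is by Oveis Gharan and Rezaei [20]. They give a bicriteria approximation for the spectral expansion of one large induced subgraph of a regular graph. Krivelevich [15] finds linear-size expanders in locally sparse graphs, and Peng and Shen [21] test for linear-size induced expanders in bounded-degree graphs. We know of no earlier polylogarithmic approximation for vertex expansion at an arbitrary prescribed size, and of no earlier list with our recall guarantee.

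Thomas's lean tree decompositions [24] have well-linked bags. Korhonen [14] computes a version with linkedness up to order $k$, in time exponential in a polynomial of $k$. Long, Pettie, and Saranurak [17] construct a hierarchy of well-linked balanced separators in polynomial time. These results do not bound path lengths, and a well-linked set need not lie in any cohesive cluster. Length-constrained vertex expanders are studied by Haeupler *et al.* [12], whose decomposition increases lengths and routes demands between nearby nodes. Random deletion followed by a tree decomposition appears in Dvořák's fractional treewidth-fragility [9]. That work, like the pattern-sparse decompositions of [11, 19], controls bag sizes in restricted graph classes. We control the connectivity of bags in arbitrary graphs.

Our proofs use several earlier ideas. Reading separators off the dual of a minimum-cost flow follows Fomin *et al.* [11]. The exchange step in Lemma 9 follows [17]. Limiting the loss per recursion level to $1+1/\log n$ follows Räcke, Shah, and Täubig [22]. We also use the random partition of Călinescu, Karloff, and Rabani [7], the embedding of expanders along flows [16], and exponential congestion penalties [2].

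## 3 Cluster ranking framework

Throughout, $G$ is an undirected network on a set $V$ of $n\ge2$ nodes. We put $h=\lceil\log_2 n\rceil+1$, so that $\sum_{i\le n}1/i\le 1+\ln n\le h$. A set of nodes is identified with the subnetwork it induces. A *cluster* is a set of at least two nodes, and self loops are ignored.

**Definition 1 (Cohesion).** A *separation* of an unweighted network $C$ is a partition $(S,A,B)$ of its nodes with no edge between $A$ and $B$. Parts may be empty. The *cohesion* $\operatorname{coh}(C)$ is the largest $\varphi\le1$ such that every separation satisfies

$$|S|\ge\varphi\,(\min\{|A|,|B|\}+|S|).$$

For clusters this is the definition of [4]. Connected sets have cohesion at least $1/n$, and adding edges never decreases cohesion.

**Definition 2 (Integrated cohesion).** In a network with non-negative edge weights, let $C^T$ be the unweighted network on $C$ formed by the edges of weight greater than $T$. The *strength* of a cluster $C$ is

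$$\operatorname{intcoh}(C)=\int_0^\infty\operatorname{coh}(C^T)\,dT.$$

We also recall the maximality criterion of [4] for unweighted networks. The *sparsity* of a separation with $A,B\neq\emptyset$ is $|S|/(\min\{|A|,|B|\}+|S|)$. A separator $S$ of $D$ *splits* $C\subseteq D$ if $C$ meets two components of $D-S$. A set $C$ is *maximal* if no proper superset of $C$ is a clique or has a sparsest separator that splits $C$.

The first lemma says that a cohesive set remains largely connected after a few deletions.

**Lemma 3.** *Let $\operatorname{coh}(C)=\psi$, and let $Y\subseteq C$ satisfy $|Y|<\psi|C|/3$. Then $C-Y$ has a component $M$ with $|M|>2|C|/3$ and $|C\setminus M|\le |Y|/\psi$.*

*Proof.* Suppose all components have at most $2|C|/3$ nodes. If one has at least $|C|/3$ nodes, call it $A$. Otherwise add components to $A$ until it has at least $|C|/3$ nodes or none is left. Let $B$ consist of the other components. Both $A$ and $B$ have at most $2|C|/3$ nodes, so $\min\{|A|,|B|\}+|Y|\ge|C|/3$. This contradicts the bound on $|Y|$. Hence $M$ exists, and the separation $(Y,\ C\setminus(M\cup Y),\ M)$ gives the second claim. □

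For a positive edge weight $t$, let $G_t$ be the unweighted network of the edges of weight at least $t$, and let $\operatorname{coh}_t$ denote cohesion in $G_t$. If $G^T$ has an edge, then $G^T=G_t$ for the least edge weight $t>T$.

**Lemma 4.** *For a cluster $C$, let $\sigma=\max_t t\cdot\operatorname{coh}_t(C)$. Then $\sigma\le\operatorname{intcoh}(C)\le h\sigma$.*

*Proof.* The lower bound holds because $G^T\supseteq G_t$ for $T<t$. If $T>0$ and $\operatorname{coh}(C^T)>0$, then $1/n\le\operatorname{coh}(C^T)\le\sigma/T$. The integral is therefore at most $\int_0^{n\sigma}\min\{1,\sigma/T\}\,dT=(1+\ln n)\sigma$. □

## 4 Decomposing a network into routers

In this section $G$ is unweighted. All sampling procedures run in expected polynomial time. The linear programs have a variable for each path. They are solvable in polynomial time, since their duals can be separated by shortest path computations.

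**Definition 5 (Router).** A set $X\subseteq V$ is an *$(L,\kappa)$-router* if there are functions $g_u:V\to[0,\infty)$, for $u\in X$, such that:

1. $\sum_{u\in X}g_u(z)\le\kappa$ for every node $z$.
2. For all distinct $u,v\in X$, there is a distribution on $u$–$v$ walks in $G$ with at most $L$ edges, under which each node $z$ is visited with probability at most $g_u(z)+g_v(z)$.

We call these walks *routes*. They may use any node of $G$. A subset of a router is a router with the same parameters. Every router we construct comes with a polynomial-time sampler for its routes.

**Lemma 6.** *Let $X$ be an $(L,\kappa)$-router. Suppose each $u\in X'$ has a random path $p_u$ to $X$ with at most $\lambda$ edges. Suppose also that, in expectation, at most $a$ of these paths end at any node and at most $b$ visit any node. Then $X'$ is an $(L+2\lambda,\ a\kappa+b)$-router.*

*Proof.* To join $u$ and $v$, sample $p_u$ and $p_v$, and join their ends by a route if the ends differ. Take

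$$g'_u(z)=\Pr[z\in p_u]+\sum_{x\in X}\Pr[p_u\text{ ends at }x]\,g_x(z).$$

Both conditions of Definition 5 follow. □

### 4.1 Separators crossed by short paths

By Menger's theorem, a minimum separator is linked to both of the sets it separates. The linking paths can be made short if we allow a sparse random set of exceptions.

**Lemma 7.** *Let $U,P\subseteq V$ be disjoint, let $R\subseteq P$, and let $K,\lambda\ge1$ be integers. We can sample $S\subseteq U\cup P$ and $Z\subseteq P$ such that:*

1. *No component of $(U\cup P)-(S\cup Z)$ meets both $U$ and $R$.*
2. *$\Pr[v\in Z]\le1/\lambda$ for every $v$.*
3. *$|S|\le|U|$.*
4. *If $U$ is an $(L,\kappa)$-router, then $U\cup S$ is an $(L+2\lambda,\ (1+1/K)\kappa+2)$-router.*
5. *If $R$ is an $(L,\kappa)$-router, then $R\cup S$ is an $(L+2\lambda,\ (K+1)(\kappa+1))$-router.*

*Proof.* Call a path *admissible* if it starts in $U$, has all its other nodes in $P$, and ends in $R$. Give capacity $1$ to the nodes of $U$ and capacity $K$ to those of $P$. Let $f$ be a feasible flow on admissible paths that maximizes $\sum_p f(p)(\lambda-|p\cap P|)$.

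Let $\ell_v\ge0$ be optimal dual variables. Define $\operatorname{len}(v)=\ell_v$ on $U$ and $\operatorname{len}(v)=\ell_v+1$ on $P$. By dual feasibility, every admissible path has total length at least $\lambda$. By complementary slackness, nodes with $\ell_v>0$ are saturated, and flow-carrying paths have length exactly $\lambda$. Such paths therefore have at most $\lambda$ edges.

Let $d(v)$ be the least length of a path that starts in $U$, continues in $P$, and ends at $v$, not counting $v$ itself. If there is no such path, $d(v)=\infty$. Choose $\theta$ uniformly in $[0,\lambda)$ and put

$$S=\{v: d(v)\le\theta<d(v)+\ell_v\},\qquad Z=\{v\in P: d(v)+\ell_v\le\theta<d(v)+\ell_v+1\}.$$

Claim 2 is immediate. An admissible path $v_0,\dots,v_j$ satisfies

$$d(v_0)=0,\qquad d(v_{i+1})\le d(v_i)+\operatorname{len}(v_i),\qquad d(v_j)+\operatorname{len}(v_j)\ge\lambda .$$

Its first node with $d(v_i)+\operatorname{len}(v_i)>\theta$ thus lies in $S\cup Z$. Every path from $U$ to $R$ within $U\cup P$ contains an admissible path, so claim 1 follows.

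On a flow-carrying path all the displayed inequalities are tight. The intervals $[d(v_i),d(v_i)+\operatorname{len}(v_i))$ are then disjoint, so *each flow-carrying path contains at most one node of $S$*. Every node of $S$ carries at least one unit, and the total flow is at most $|U|$. This gives claim 3.

For claim 4, each $v\in S\setminus U$ picks a path $p$ through $v$ with probability $f(p)/K$ and follows it back to $U$. In expectation, at most $1/K$ of these paths end at any node and at most one visits any node. Nodes of $U$ use one-node paths. Apply Lemma 6 with $a=1+1/K$ and $b=2$.

For claim 5, each $v\in S\setminus R$ picks a path through $v$ in proportion to its flow and follows it forward. A path $p$ is picked with probability at most $f(p)$, so each node is visited at most $K$ times in expectation. Nodes of $R$ use one-node paths. Apply Lemma 6 with $a=b=K+1$. □

### 4.2 Balanced separators

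We next show that a set of nodes either is mostly a router or can be cut cheaply. Let $\kappa_0=2^{15}h$.

**Lemma 8.** *Given $\emptyset\ne X\subseteq P\subseteq V$ and an integer $\Lambda\ge1$, we can do one of the following.*

*(a) Find a $(2\Lambda,2\kappa_0)$-router $R\subseteq X$ with $|X\setminus R|\le|X|/4$.*

*(b) Sample $S,Z\subseteq P$ such that $|S|\le|X|/128$, every component of $P-(S\cup Z)$ contains at most $\frac{63}{64}|X|$ nodes of $X$, and $\Pr[v\in Z]\le256h/\Lambda$ for every $v$.*

*Proof.* Consider multicommodity flows within $P$ in which each ordered pair $(u,v)\in X^2$ sends at most $1/|X|$ units and each node carries at most $\kappa_0$. A pair $(u,u)$ uses the one-node path. Let $f$ maximize $\sum_pf(p)(1-|p|/\Lambda)$, where $|p|$ counts nodes. No path with more than $\Lambda$ nodes carries flow.

*Case 1: the optimum is at least $\frac{15}{16}|X|$.* Let $F(u,x)$ be the flow sent from $u$ to $x$, and let $R=\{u:\sum_xF(u,x)\ge3/4\}$. Each node sends at most one unit, so $|X\setminus R|\le|X|/4$. Since $F\le1/|X|$, any $u,v\in R$ satisfy

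$$\sum_x\min\{F(u,x),F(v,x)\}\ge\tfrac34+\tfrac34-1=\tfrac12 .$$

Pick $x$ in proportion to this minimum. Then pick a path from $u$ to $x$ and a path from $v$ to $x$ in proportion to their flow, and concatenate them. Each path $p$ is picked with probability at most $2f(p)$. Taking $g_u(z)$ to be twice the flow from $u$ through $z$ gives (a).

*Case 2: the optimum is smaller.* Duality gives $y_{uv},\ell_z\ge0$ with

$$\frac1{|X|}\sum_{u,v}y_{uv}+\kappa_0\sum_z\ell_z<\tfrac{15}{16}|X|,\qquad y_{uv}+d(u,v)\ge1 .$$

Here $d$ is the distance within $P$ under the node lengths $\operatorname{len}(z)=\ell_z+1/\Lambda$, endpoints included.

Choose $\rho$ uniformly in $[0,1/64]$, and independently a random order of $P$. The *center* of $z$ is the first $c$ with $d(c,z)-\operatorname{len}(z)\le\rho$. It exists, because $c=z$ qualifies. Put $z$ in a set $Y$ if its center $c$ has $d(c,z)>\rho$.

Fix $z$, and sort the possible centers by distance from $z$. The $j$-th one puts $z$ in $Y$ only if it precedes the previous $j-1$ in the random order and $\rho$ falls in a given interval of length $\operatorname{len}(z)$. Summing over $j$ gives $\Pr[z\in Y]\le64h\operatorname{len}(z)$.

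If $u,v\notin Y$ are adjacent, the center of each qualifies for the other, so the two centers coincide. Hence any two nodes in a component of $P-Y$ are within distance $1/32$. If the component contains $\beta|X|$ nodes of $X$, then $\frac{31}{32}\beta^2<\frac{15}{16}$, and so $\beta<\frac{63}{64}$.

Let $S=\{z\in Y:\ell_z\ge1/\Lambda\}$ and $Z=Y\setminus S$. Then

$$\mathbb E|S|\le128h\sum_z\ell_z\le|X|/256,\qquad \Pr[z\in Z]\le128h/\Lambda .$$

Resample until $|S|\le|X|/128$. This event has probability at least $1/2$, so conditioning on it at most doubles $\Pr[z\in Z]$. This gives (b). □

Call $Y\subseteq P$ *balanced* if every component of $P-Y$ has at most $|P|/2$ nodes.

**Lemma 9.** *Given $P\subseteq V$ and an integer $\Lambda\ge1$, we can sample $X,Z\subseteq P$ such that $X\cup Z$ is balanced, $X$ is a $(4\Lambda,4\kappa_0+2)$-router, and $\Pr[v\in Z]=O(h^2/\Lambda)$ for every $v$.*

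*Proof.* We start with $X=P$ and $Z=\emptyset$, and keep $X\cup Z$ balanced by the following exchange rule. Given $S,Z'\subseteq P$, let $M$ be the component of $P-(S\cup Z')$ with more than $|P|/2$ nodes, or $\emptyset$ if there is none. Then $S\cup(X\cap M)\cup Z\cup Z'$ is balanced. Indeed, a connected set of more than $|P|/2$ nodes that avoids it lies in $M$, and hence avoids $X\cup Z$.

If $X=\emptyset$, we stop. Otherwise we apply Lemma 8. In outcome (b), with sets $S$ and $Z'$, we add $Z'$ to $Z$ and replace $X$ by $S\cup(X\cap M)$. The new set has at most $\frac{127}{128}|X|$ nodes.

In outcome (a), let $U=X\setminus R$. We apply Lemma 7 to $U$, $P\setminus U$, and $R$, with $K=1$ and $\lambda=\Lambda$. It returns sets $S$ and $Z'$, and we add $Z'$ to $Z$. The set $M$ misses $U$ or misses $R$.

- If $M$ misses $U$, we return $X=R\cup S$. This is a router with the required parameters.
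- Otherwise we continue with $U\cup S$ in place of $X$. This set has at most $2|U|\le|X|/2$ nodes.

There are $O(h)$ rounds. Conditioned on the past, each adds a given node to $Z$ with probability at most $256h/\Lambda$. □

### 4.3 The decomposition

A *tree decomposition* of a network is a tree of node sets, called *bags*. Every node and every edge lies within some bag, and the bags containing any given node form a subtree.

Applying Lemma 9 recursively would give bags that are unions of $h$ routers, and such a union need not be a router. The procedure in Figure 1 therefore inserts a separator $S$ between the inherited boundary $U$ and the new router $X$. Since $S$ is linked to both, each side is a router. We set $\Lambda=\lceil ch^3/\varepsilon\rceil$ for a large constant $c$, and $\lambda=\lceil2h/\varepsilon\rceil$.

```
1: Procedure decompose(U, P)
2:   (X, Z1) := Lemma 9 applied to P
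3:   (S, Z2) := Lemma 7 applied to U, P, R = X, with K = h
4:   add Z1 ∪ Z2 to Z
5:   create a root bag U ∪ S with a child bag X ∪ S
6:   for each component P' of P − (X ∪ S ∪ Z1 ∪ Z2) do
7:     U' := neighbors of P' in (U ∪ S ∪ X) \ (Z1 ∪ Z2)
8:     attach decompose(U', P') to one of the two bags containing U'
```

Figure 1: Decomposing a network. The first call is decompose$(\emptyset,V)$. At the end, $Z$ is removed from all bags.

**Theorem 10 (Decomposition).** *Given an unweighted network $G$ and $\varepsilon\in(0,1]$, we can sample, in expected time polynomial in $n$ and $1/\varepsilon$, a set $Z$ and a tree decomposition of $G-Z$ with $O(n)$ bags such that:*

1. *$\Pr[v\in Z]\le\varepsilon$ for every node $v$.*
2. *Every bag is an $(O(\varepsilon^{-1}\log^3n),\ O(\log^2n))$-router in $G$.*

*Proof.* We first check that the output is a tree decomposition. By Lemma 7(1), no component $P'$ has neighbors in both $U\setminus S$ and $X\setminus(S\cup Z_2)$. Thus one of the two bags contains $U'$. For the same reason, every edge within $(U\cup S\cup X)\setminus Z$ lies in one of the two bags. Every other surviving edge of $U\cup P$ lies within some $U'\cup P'$.

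A node of $U\cup S\cup X$ occurs in a recursive call only if it belongs to $U'$. It then belongs both to that call's root bag and to the bag to which the call is attached. By induction, each call yields a tree decomposition of $(U\cup P)-Z$.

Since $|P'|\le|P|/2$, there are at most $h$ levels. Every call but the first has a connected, nonempty $P$, and so removes at least one node of $P$. Hence there are at most $n+1$ calls.

A node belongs to the set $P$ of at most one call per level, and only such calls can put it in $Z$. Therefore

$$\Pr[v\in Z]\le h\,\big(O(h^2/\Lambda)+1/\lambda\big)\le\varepsilon .$$

Finally, let $\kappa_1=(h+1)(4\kappa_0+3)$. We claim that the bags created at level $i\ge1$ are

$$\big(4\Lambda+2i\lambda,\ \ (1+1/h)^i(\kappa_1+2i)\big)\text{-routers}.$$

For $X\cup S$ this follows from Lemma 9 and Lemma 7(5). For $U\cup S$ it follows by induction from Lemma 7(4), because $U$ is empty or is contained in a bag of level $i-1$. As $i\le h$, the parameters are $O(h^3/\varepsilon)$ and $O(h^2)$. □

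## 5 The ranking algorithm

The algorithm samples routers, turns them into clusters, and enlarges these clusters as far as a flow computation allows. From here on, randomness affects only the running time, and the guarantees always hold.

In Sections 5.1 and 5.2 we fix an unweighted network and a *scale* $\varphi\in\{1,\frac12,\dots,2^{-h}\}$. We also fix integers $L=\Theta(h^3/\varphi)$ and $\kappa=\Theta(h^2)$ that bound the router parameters of Theorem 10 for $\varepsilon=\varphi/24$. We choose them so that $L\ge4/\varphi$ and $\kappa\ge h$.

### 5.1 Anchoring cohesive sets

We say that $X$ *anchors* $C$ if two conditions hold. First, $|C\cap X|\ge\operatorname{coh}(C)|C|/4$. Second, each node of $C$ has a path within $C$ to $X$, and no node lies on more than $4/\varphi$ of these paths.

**Lemma 11.** *In expected polynomial time we can compute a family of $O(nh/\varphi)$ nonempty $(L,\kappa)$-routers, such that every cluster of cohesion at least $\varphi$ is anchored by one of them.*

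*Proof.* Run Theorem 10 independently $r=3h/\varepsilon$ times. By Chernoff's bound, a given node is deleted in more than $2\varepsilon r$ runs with probability at most $e^{-h}\le1/(2n)$. Repeat the experiment until this happens to no node, and output all the nonempty bags.

Let $\psi=\operatorname{coh}(C)\ge\varphi$. By averaging, some run has $|C\cap Z|\le\varphi|C|/12$. By the standard separator property of tree decompositions, this run has a bag $X$ such that every component of $C-(X\cup Z)$ has at most $|C|/2$ nodes.

Consider any $Y\subseteq C$ with $|Y|<\psi|C|/4$. Then $|Y\cup(C\cap Z)|<\psi|C|/3$. By Lemma 3, $C-(Y\cup Z)$ has a component with more than $2|C|/3$ nodes, and this component must meet $X$. That is impossible for $Y=C\cap X$, so $|C\cap X|\ge\psi|C|/4$.

For the paths we use the integral max-flow min-cut theorem. It suffices to show that every $Y\subseteq C$ cuts off from $X$ at most $4|Y|/\varphi$ nodes of $C$, counting $Y$ itself. This is clear if $|Y|\ge\psi|C|/4$. Otherwise the large component of $C-Y$ contains that of $C-(Y\cup Z)$, and so meets $X$. By Lemma 3, it omits at most $|Y|/\psi$ nodes. □

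### 5.2 From routers to clusters

**Definition 12 (Attachment).** A set $W$ is *$\mu$-attached* to $X$ if each node of $W$ has a path within $W$ to $X$, such that at most $\mu$ of the paths end at any node and at most $\kappa\mu$ visit any node. It is *$\mu$-routable* to $X$ if each of its nodes can send one unit of fractional flow to $X$, anywhere in $G$, within the same two bounds.

The union of two $\mu$-attached sets is $2\mu$-attached. A cluster anchored by $X$ is $L$-attached to $X$.

We use the standard fact that bounded-degree expanders of every size can be constructed efficiently. That is, there are constants $\Delta\ge2$ and $\eta>0$ such that every set $X$ carries a graph of maximum degree at most $\Delta$ in which at least $\eta|A|$ edges leave each $A\subseteq X$ with $|A|\le|X|/2$.

**Lemma 13.** *Given a nonempty $(L,\kappa)$-router $X$, we can compute in expected polynomial time a set $N(X)\supseteq X$ with $|N(X)|\le\Delta L|X|$ and the following property. For every $\mu$ and every set $W$ that is $\mu$-attached to $X$,*

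$$\operatorname{coh}(N(X)\cup W)=\Omega\!\left(\frac1{\kappa(L+\mu)}\right).$$

*If $|X|=1$, then $N(X)=X$.*

*Proof.* Take an expander on $X$, and sample a route independently for each of its edges. In expectation, at most $\Delta\kappa$ routes visit any node. Since $\kappa\ge h$, Chernoff's bound shows that, with probability at least $1/2$, no node is on more than $6\Delta\kappa$ routes. Resample until this holds. Let $N=N(X)$ consist of $X$ and the nodes of the routes. The size bound follows.

Let $(S,A,B)$ be a separation of $N\cup W$, named so that $a=|X\cap A|\le|X\cap B|$. At most $6\Delta\kappa|S|$ routes meet $S$. They include the route of every expander edge that leaves $X\cap A$. Hence $a\le6\Delta\kappa|S|/\eta$.

A route that meets $A$ but not $S$ has both ends in $X\cap A$. Therefore

$$|N\cap A|\le a+(L+1)(6\Delta\kappa|S|+\Delta a)=O(\kappa L)\,|S|.$$

The path of a node of $W\cap A$ either meets $S$ or ends in $X\cap A$. Therefore

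$$|W\cap A|\le\kappa\mu|S|+\mu a=O(\kappa\mu)\,|S|.$$

Together these give $|A|+|S|=O(\kappa(L+\mu))\,|S|$. □

**Lemma 14.** *Given $X$ and an integer $\mu$, let $m$ be the maximum size of a set that is $\mu$-routable to $X$. In polynomial time we can find $\mu$-attached sets $W_0\subset W_1\subset\dots\subset W_m$ with $|W_j|=j$.*

*Proof.* Let every node supply at most one unit and carry at most $\kappa\mu$, and let every node of $X$ absorb at most $\mu$. Compute an integral maximum flow of minimum cost, where each edge traversal costs $1$. The flow has value $m$ and is acyclic. Decompose it into paths, and let $W_m$ be the set of their first nodes.

If a path visited a node outside $W_m$, starting the path at that node would lower the cost. Hence $W_m$ is $\mu$-attached. By acyclicity, some node of $W_m$ lies on no path other than its own. Remove this node and its path to obtain $W_{m-1}$, and continue in the same way. □

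### 5.3 Candidate identification in weighted networks

Figure 2 applies these steps at every weight and every scale. We fix $\gamma=\Theta(h^5)$ large enough that Lemma 13 gives cohesion at least $\varphi/\gamma$ for each of the values $\mu=O(L)$ used below. The score of a listed cluster is then a lower bound on its strength.

```
1: Procedure listClusters(G)
2:   for each positive edge weight t and each scale φ do
3:     for each router X given by Lemma 11 in G_t do
4:       W := largest set given by Lemma 14 with μ = L
5:       D := N(X) ∪ W
6:       if |D| ≥ 2, add D to the list with score tφ/γ
7:   return the list, sorted by score
```

Figure 2: Identifying and ranking clusters.

**Theorem 15 (Recall).** *Given a weighted network, listClusters runs in expected polynomial time and outputs $O(n^2\log n)$ clusters per distinct edge weight. For every cluster $C$ and every $T\ge0$ with $\psi=\operatorname{coh}(C^T)>0$, some listed cluster $D$ satisfies*

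$$|D|\ge|C|,\qquad|C\cap D|\ge\frac{\psi|C|}4,\qquad\operatorname{coh}(D^T),\ \operatorname{coh}((C\cup D)^T)\ \ge\ \Omega\!\left(\frac{\psi}{\log^5n}\right).$$

*If $\operatorname{intcoh}(C)>0$, then for a suitable $T$ the score of $D$ and the strengths of $D$ and $C\cup D$ are all $\Omega(\operatorname{intcoh}(C)/\log^6n)$. In an unweighted network, $O(n\log n/\psi_0)$ of the listed clusters serve all $C$ with cohesion at least $\psi_0$.*

*Proof.* Write $G^T=G_t$, and take the scale with $\varphi\le\psi<2\varphi$. Let $X$ anchor $C$, and let $D=N(X)\cup W$ be the resulting set. The overlap bound holds because $X\subseteq D$. The cluster $C$ is $L$-attached to $X$, and hence $L$-routable, so $|W|\ge|C|$. Both $W$ and $W\cup C$ are $2L$-attached to $X$. By Lemma 13, both $D$ and $C\cup D$ have cohesion at least $\varphi/\gamma$ in $G_t$.

For the claim on strengths, choose $t$ to maximize $t\cdot\operatorname{coh}_t(C)$ and apply Lemma 4. The bounds on the length of the list follow by summing $O(nh/\varphi)$ over the relevant scales. □

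**Remark.** A maximal cluster $C$ of an unweighted network is either a union of components or has cohesion at least $1/2$. In the latter case, Theorem 15 places an eighth of its nodes in one listed cluster of cohesion $\Omega(1/\log^5n)$.

To see the dichotomy, suppose $C$ has an outside neighbor $v$ and a separation with $|S|<\min\{|A|,|B|\}$. Then $S\cup\{v\}$ is a separator of $C\cup\{v\}$ that has sparsity at most $1/2$ and splits $C$. A separator that does not split $C$ has $\{v\}$ as one side and is nonempty, so its sparsity is at least $1/2$. Hence some sparsest separator splits $C$.

## 6 Finding the top clusters directly

The same routers support constrained search. In Sections 6.1 and 6.2 we again fix an unweighted network, a scale $\varphi$, and a nonempty $(L,\kappa)$-router $X$.

### 6.1 Clusters of prescribed size

**Lemma 16.** *Given $s\ge2$, a procedure running in expected polynomial time either gives up or returns a cluster with exactly $s$ nodes and cohesion at least $\varphi/\gamma$. It does not give up if $X$ anchors an $s$-node cluster of cohesion at least $\varphi$.*

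*Proof.* Take any $X'\subseteq X$ of size $\min\{|X|,\max\{1,\lfloor s/(\Delta L)\rfloor\}\}$. Then $|N(X')|\le s$. Apply Lemma 14 to $X'$ with $\mu=3\Delta L$, and give up if $m<s$. Otherwise some set $N(X')\cup W_j$ has exactly $s$ nodes. We return it, and Lemma 13 bounds its cohesion.

Suppose $X$ anchors a cluster $C$ as in the statement. Then $|X|\ge\varphi s/4\ge s/L$, so $s/|X'|\le2\Delta L$. Send each node of $C$ along its anchoring path to $X$, and from there along a route to a uniformly random node of $X'$. In expectation, each node of $X'$ absorbs $s/|X'|\le\mu$ units. By Definition 5, each node carries at most $L+(L+2\Delta L)\kappa\le\kappa\mu$ units. Thus $C$ is $\mu$-routable to $X'$, and $m\ge s$. □

### 6.2 Clusters containing query nodes

We need two published results. A flow is *confluent* if all the flow leaving a node uses a single arc.

**Theorem 17 (Chen et al. [8]).** *Suppose the node demands of a directed graph can be routed to a set of $k$ sinks with at most $\mu$ units through any node. Then they can be routed confluently with at most $(1+\ln k)\mu$ units through any node.*

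**Theorem 18 (Bateni, Hajiaghayi, and Liaghat [5, Theorem 3]).** *For some $\alpha=O(\log n)$, the following can be done in polynomial time. Given an undirected graph with non-negative node costs and prizes, a root, and a budget, find a tree that contains the root and costs at most twice the budget. Its prize is at least $1/\alpha$ times that of every tree that contains the root and respects the budget.*

**Lemma 19.** *Given $Q\subseteq V$ and $2\le s\le|Q|$, a procedure running in expected polynomial time either gives up or returns a cluster with at least $s$ nodes of $Q$ and cohesion at least $\varphi/\gamma$. It does not give up if $X$ anchors a cluster $C$ with $|C\cap Q|\ge s$.*

*Proof.* Let $b=4h/\varphi$. We build a set $W$, initially empty, and maintain node penalties $\pi(z)$, initially $1$. Write $r=s-|W\cap Q|$ and $q(J)=|J\cap(Q\setminus W)|$. A tree $J$ rooted in $X$ is *good* if

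$$q(J)\ge1,\qquad|J|\le4b,\qquad\pi(J)\le8\alpha\,\pi(V)\,q(J)/r .$$

While $r>0$, we search for a good tree, add it to $W$, and double the penalties of its nodes. To search, we run Theorem 18 for every root in $X$ and every power of two $B$ with $1\le B\le2\pi(V)$. The costs are $\pi(z)/B+1/b$, the prizes are given by $q$, and the budget is $2$. We give up if no returned tree is good. If $r\le0$ is reached, we return $N(X)\cup W$.

We first bound the cohesion of the output. Each round multiplies $\pi(V)$ by at most $1+8\alpha q(J)/r$ and decreases $r$ by $q(J)$. Over all rounds but the last, the ratios $q(J)/r$ sum to at most $\sum_{i\le s}1/i\le h$. Hence $\pi(V)\le ne^{8\alpha h}$ before the last round, and each node lies in $O(h^2)$ trees.

Send every node of $W$ to the root of the first tree that contains it. Each node is then visited by $O(bh^2)=O(L)$ paths. So $W$ is $O(L)$-attached to $X$, and Lemma 13 applies.

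Now suppose $X$ anchors $C$. Truncate the anchoring paths at their first node in $X$, and apply Theorem 17 within $C$, with unit demands. This partitions $C$ into trees rooted in $X$, each with at most $b$ nodes. In any round these trees have total prize at least $r$ and total penalty at most $\pi(V)$. So one of them, $J^*$, has $q(J^*)\ge1$ and $\pi(J^*)\le\pi(V)q(J^*)/r$.

For the value of $B$ in $[\pi(J^*),2\pi(J^*))$, the tree $J^*$ respects the budget. The tree $J$ returned for this $B$ and this root costs at most $4$. Thus $|J|\le4b$, $\pi(J)\le8\pi(J^*)$, and $q(J)\ge q(J^*)/\alpha$. Hence $J$ is good. □

### 6.3 Weighted networks and the top k

**Theorem 20 (Search).** *Let $G$ be a weighted network and let $2\le s\le n$. Each of the following can be approximated within a factor of $O(\log^6n)$ in expected polynomial time:*

1. *The strongest cluster with exactly $s$ nodes.*
2. *The strongest cluster containing at least $s$ nodes of a given set $Q$, where $|Q|\ge s$.*

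*The returned cluster satisfies the constraint exactly. In unweighted networks the factor is $O(\log^5n)$.*

*Proof.* For each weight $t$ and scale $\varphi$, run Lemma 16 or Lemma 19 in $G_t$ on every router of Lemma 11. Give each resulting cluster the score $t\varphi/\gamma$, which is at most its strength. Return a cluster of highest score, or any feasible cluster if all runs give up.

Let $C$ be optimal, with positive strength. Choose $t$ to maximize $t\cdot\operatorname{coh}_t(C)$, and the scale with $\varphi\le\operatorname{coh}_t(C)<2\varphi$. Some router anchors $C$, so its run succeeds. By Lemma 4, the resulting score is at least $\operatorname{intcoh}(C)/(2h\gamma)$. In unweighted networks the factor $h$ is not needed. □

Taking $s=|Q|$ finds an approximately strongest superset of $Q$. Taking $Q$ to be the set of nodes not yet covered gives a top-$k$ algorithm.

**Corollary 21 (Top $k$).** *Given a weighted network, $k$, and $s\ge2$, we can find clusters $D_1,\dots,D_k$ in expected polynomial time, stopping early only if fewer than $s$ nodes remain uncovered. Each $D_i$ has at least $s$ nodes outside $D_1\cup\dots\cup D_{i-1}$. Its strength is within a factor of $O(\log^6n)$ of the strongest cluster with this property.*

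Consequently, a cluster that exceeds some $D_i$ in strength by more than this factor has fewer than $s$ nodes left uncovered. This applies in particular to maximal clusters. The clusters $D_i$ themselves need not be maximal.

Theorem 20 also has a consequence outside clustering. The *separation profile* $\operatorname{sep}_G(s)$ of Benjamini, Schramm, and Timár [6] is the maximum, over sets $P$ of at most $s$ nodes, of the least size of a balanced subset of $P$.

**Corollary 22.** *For every unweighted $G$ and every $s\le n$, $\operatorname{sep}_G(s)$ can be approximated within a factor of $O(\log^5n)$ in expected polynomial time.*

*Proof.* Let $w=\max_{1\le|C|\le s}|C|\operatorname{coh}(C)$. The scores from Theorem 20, computed for all sizes up to $s$, approximate $w$. It remains to check that $w/3\le\operatorname{sep}_G(s)\le2w$ (cf. Hume [13]). The lower bound follows from Lemma 3.

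For the upper bound, let $2w<|P|\le s$. Every subset of $P$ with more than $|P|/2$ nodes has cohesion at most $2w/|P|<1$. Repeatedly remove a sparsest separator together with its smaller side, until at most $|P|/2$ nodes remain. The separators form a balanced set, and they make up at most a $2w/|P|$ fraction of the removed nodes. □

**Remark.** Suppose strength is measured instead by the edge sparsity $\min_U e(U,C\setminus U)/(|U||C\setminus U|)$. This equals $1$ on cliques, and it is at most the edge density of $C$. Under the Exponential Time Hypothesis, for some constant $c$, no polynomial-time algorithm distinguishes networks with an $s$-clique from those whose $s$-node subgraphs all have density at most $n^{-1/(\log\log n)^c}$ [18]. Under this hypothesis, the edge analogue of Theorem 20(1) therefore has no polylogarithmic approximation in polynomial time.

## 7 Limits of cluster ranking

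We first prove the hardness anticipated in [4].

**Theorem 23.** *Finding the top $k$ maximal clusters, with $k$ part of the input, is NP-hard under Turing reductions, even in unweighted networks.*

*Proof.* Call a network *split* if it consists of a clique $K$ and an independent set $I$, where each node of $I$ has a neighbor in $K$. Define the *gain* of a separation with $A,B\ne\emptyset$ as $\min\{|A|,|B|\}/|S|$. The sparsest separations are those of maximum gain. Their separators lie in $K$: a node of $I\cap S$ has neighbors on at most one side, and moving it to that side increases the gain.

We begin by counting maximal clusters. By [4, Lemma 11], they all occur in the recursion that replaces a non-clique $D$ by the sets $S\cup A_i$, where $S$ is a sparsest separator and the $A_i$ are the components of $D-S$. In a split network, the children are one or more sets $S\cup\{v\}$ with $v\in I$, and at most one split network consisting of $K$ and the remaining nodes of $I$. Each set $S\cup\{v\}$ is a clique or has two cliques as children. Hence the recursion contains at most $4|I|+1$ sets.

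Now let $(F,q)$ be an instance of Clique with $q\ge3$. Add $3|V(F)|$ universal nodes to $F$, and raise $q$ by the same amount. After this step, $|V(F)|+|E(F)|\le q^2$. Add isolated nodes until equality holds. Let $G_1$ be the split network with clique $V(F)$ and one independent node for each edge of $F$, adjacent to the two ends of that edge.

Consider a separation of $G_1$ with $S\subseteq V(F)$ and $|S|=j$. One side consists only of edges of $F$ that have both ends in $S$. If there are $e(S)$ such edges, the gain is at most

$$\frac1j\min\Big\{e(S),\ \frac{q^2-j}2\Big\}.$$

A $q$-clique of $F$ yields a separation with $\binom q2$ nodes on each side, and hence gain $(q-1)/2$. If there is no $q$-clique, the cases $j<q$, $j=q$, and $j>q$ give gain at most

$$\frac{q-2}2,\qquad\frac{q-1}2-\frac1q,\qquad\frac{q-2}2+\frac1{2(q+1)},$$

respectively. Each of these is at most $\frac{q-1}2-\frac1q$.

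Let $G_2$ be a clique of $2q$ nodes, completely joined to $2(q^2-q-1)$ independent nodes. Its maximum gain is $\frac{q-1}2-\frac1{2q}$. Thus $G_2$ is strictly stronger than $G_1$ if $F$ has a $q$-clique, and strictly weaker otherwise.

In the disjoint union of $G_1$ and $G_2$, both components are maximal [4, Lemma 9], and there are $O(n)$ maximal clusters in all. Asking for the top $k$ for $k=1,2,\dots$ reveals which component appears first. This decides the Clique instance. □

Finally, the overlap in Theorem 15 cannot be improved by a factor of four, even if a polynomial loss in cohesion is allowed.

**Proposition 24.** *Fix an integer $a\ge1$ and let $\varphi=1/(a+1)$. For infinitely many $n$, there is an unweighted $n$-node network with the following property. Suppose a list consists of clusters of cohesion at least $n^{-1/4}$, and every cluster $C$ of cohesion $\varphi$ shares at least $\varphi|C|$ nodes with one of them. Then the list has length $2^{\Omega(n^{1/3})}$.*

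*Proof.* Take the complete bipartite network with $t$ left nodes and $t^3$ right nodes. Let $C$ consist of all the left nodes and $2at$ random right nodes. Every separator of $C$ contains a whole side, so $\operatorname{coh}(C)=t/(t+at)=\varphi$. Since $\varphi|C|\ge3t/2$, a cluster $D$ that serves $C$ contains at least $t/2$ of its right nodes.

A cluster with $d\ge2$ right nodes has cohesion at most $t/\lfloor d/2\rfloor$. So every listed $D$ has $O(t^2)$ right nodes. It serves the random $C$ with probability at most $2^{2at}\cdot O(1/t)^{t/2}=2^{-\Omega(t)}$, and the bound follows. □

## 8 Conclusions

We showed that the cohesive sets of an arbitrary network can all be represented by one list, computed in expected polynomial time. The overlap is optimal up to a constant factor, and the loss in strength is polylogarithmic. The underlying decomposition also supports search by size, search by query nodes, and a direct top-$k$ ranking.

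We have not determined the best exponents of the logarithms. The algorithms solve many linear programs and have not been evaluated experimentally. Whether the decomposition of Theorem 10 can be sampled in almost-linear time is left open.
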